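\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Init}{\operatorname{Init}}
\allowdisplaybreaks

\title{Speeding Up the Initial-Condition Term in Distributed TD Learning:\\ $M$ Averaging Rounds Are Worth $M^2\log N$ Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study policy evaluation with linear function approximation by $N$ agents that each draw $T$ independent transitions from the same Markov Decision Process and communicate by averaging. Liu and Olshevsky showed that a single average divides the variance term of the TD(0) error bound by $N$. The term that depends on the initial distance $R$ to the solution stays at order $R^2/T$, however large $N$ is.

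We determine how far this second term can be reduced. Fix the discount factor and suppose that the noise is small, so that this term dominates. We give a method that divides it by $M^2\min\{T,\log(1+N/M^2)\}$ using $M$ rounds of averaging. One round therefore gains a factor of $\log N$. For any noise level $\sigma$, about $\sqrt N$ rounds give the error $R^2/(NT)+R\sigma/\sqrt{NT}$, which is the minimax rate for one agent holding all the data. The method makes one pass over the data at the cost of TD(0), and these bounds involve neither the dimension nor the conditioning of the features. We also prove lower bounds for averaging methods with arbitrary local computation. They match up to constants when $M=1$, and for larger $M$ outside a transition range in which the gap is at most logarithmic.
\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \citep{sutton} is the standard way to estimate the value of a policy from sampled transitions. When many agents sample the same environment, one would like their joint estimate to be as accurate as if a single agent had seen all of the data, and to achieve this with little communication.

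Error bounds for TD learning have two parts. A variance term measures the noise in the updates, and an initial-condition term measures how quickly the starting point is forgotten. \citet{lo} proved that the variance term is divided by the number of agents $N$ when the agents run TD(0) separately and average once. They also observed that the initial-condition term does not benefit. That term limits the accuracy once $N$ is large, and it forces every agent through a burn-in period that grows with the ill-conditioning of the features. This paper asks how much of it can be removed with a given number of averages.

\subsection{Related Literature}

\noindent{\bf Centralized TD methods:} Convergence with linear function approximation is due to \citet{tvr}, and finite-time bounds were given by \citet{brs} and \citet{ls}. Among recent results, \citet{kb} obtain a $1/T$ rate that is free of the feature conditioning, with a variance term proportional to the dimension, and \citet{leeo} obtain robust and fast rates with a single step-size. \citet{kb} also show that minibatches reduce the initial-condition term, with a gain that saturates at batches of order $1/(1-\gamma)$, where $\gamma$ is the discount factor. The accelerated method of \citet{llp} has a nearly optimal dependence on $1/(1-\gamma)$ for well-conditioned features.

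\smallskip
\noindent{\bf Distributed TD methods:} The closest work is Theorem 2 of \citet{lo}, whose model and error measure we adopt. \citet{tpo} extended one-shot averaging to Markov sampling and TD($\lambda$). Linear speedups with repeated averaging were proved by \citet{ksjm} and, for heterogeneous agents, by \citet{scafflsa}. In these results the speedup applies to the variance term, and the time needed to forget the initial condition does not decrease with $N$.

\smallskip
\noindent{\bf Distributed optimization:} For convex minimization, large batches combined with acceleration do reduce the initial-condition term \citep{ws,nddg}. Local computation can serve as a preconditioner for an accelerated outer loop \citep{disco,wws,khaled}, and machines can take turns using their data \citep{dsvrg}. We use these ideas. The results themselves do not apply here, because the mean TD direction is not a gradient. For one-shot averaging, \citet{zdw} reduce the bias by subsampling, and \citet{ssz} prove a lower bound for averages of empirical risk minimizers. Our lower bound covers every local estimator.

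\smallskip
\noindent{\bf Techniques:} Our outer iteration is a damped reflection in the style of Peaceman--Rachford splitting \citep{lm} and of the scheme of \citet{em} for composite materials. \citet{cw} give a different acceleration based on separating symmetric and skew-symmetric parts. Trading a polynomial increase in variance for a logarithmic gain is familiar from functional estimation \citep{wy}. The projection in our lower bound is the one behind samplewise low-degree likelihood ratios \citep{bbhls}.

\subsection{Our Contribution}

Theorem \ref{thm:upper} bounds the error attainable with $M$ averaging rounds. Its initial-condition term improves with $N$ even for $M=1$, and it is divided by $N$ once $M\ge\sqrt N$. The burn-in period shrinks by a comparable factor. Corollary \ref{cor:stream} gives the version in which all agents work simultaneously for $T$ steps.

Theorem \ref{thm:lower} shows that these gains are the best possible for averaging methods, apart from a factor $1/(1-\gamma)$ and, in a transition range of $M$, a logarithm. In particular, for fixed $\gamma$ we obtain the minimax error of one-shot averaging up to a constant. To our knowledge, neither the upper nor the lower bounds were known.

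\section{Preliminaries}

The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Markov Decision Processes}

We fix a finite Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$, together with a policy. Let $P$ be the induced transition matrix.

\begin{assumption}\label{ass:mc}
The matrix $P$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution and $D=\operatorname{diag}(\pi)$. A \emph{tuple} $\xi=(s,s',r)$ consists of a state $s\sim\pi$ and the next state and reward obtained by following the policy from $s$. For a function $V$ on the states, we write
\[
\|V\|_D^2=E[V(s)^2],\qquad \|V\|_{\rm Dir}^2=\tfrac12E[(V(s)-V(s'))^2].
\]

\subsection{Temporal Difference Learning}

The value function is approximated by $V_\theta(s)=\phi(s)^\top\theta$ with $\theta\in\mathbb R^K$.

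\begin{assumption}\label{ass:features}
We have $\|\phi(s)\|\le1$ for all $s$, and $E[\phi(s)\phi(s)^\top]\succeq\omega I$ for some $\omega>0$.
\end{assumption}

Abbreviate $\phi=\phi(s)$ and $\phi'=\phi(s')$. A TD(0) step with step-size $\alpha$ replaces $\theta$ by $\theta+\alpha g(\theta;\xi)$, where
\[
g(\theta;\xi)=\big(r-(\phi-\gamma\phi')^\top\theta\big)\phi .
\]
The target $\theta^*$ is the unique solution of $E[g(\theta;\xi)]=0$. All methods start from the origin, and $R>0$ and $\sigma\ge0$ are numbers such that
\begin{equation}\label{eq:class}
\|\theta^*\|\le R,\qquad E\big[(r-(\phi-\gamma\phi')^\top\theta^*)^2\big]\le\sigma^2 .
\end{equation}
As in \citet{lo}, the error of an estimate $\hat\theta$ is $F(\hat\theta-\theta^*)$, where
\[
F(x)=(1-\gamma)\|V_x\|_D^2+\gamma\|V_x\|_{\rm Dir}^2 .
\]
Note that $F(x)=E[x^\top S(\xi)x]$ for the matrix
\[
S(\xi)=(1-\gamma)\phi\phi^\top+\tfrac\gamma2(\phi-\phi')(\phi-\phi')^\top ,
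\]
which can be applied to a vector in $O(K)$ operations.

\subsection{The Local State Model}

Each of $N$ agents has $T$ tuples, and all $NT$ tuples are independent. In a \emph{round}, the network computes an average of the agents' messages and makes it known to everyone.

Both of our methods split the agents into $M$ disjoint groups of size $n$, where $n$ is any integer with $N/(2M)\le n\le N/M$. The groups take turns, so each agent sends at most one message. For $M=1$ and $n=N$, Algorithm \ref{alg:plain} is the method of \citet{lo}.

\begin{algorithm}[ht]
\caption{TD(0) with $M$ rounds}\label{alg:plain}
\begin{algorithmic}[1]
\STATE Set $\theta=0$.
\FOR{$m=1$ to $M$}
\STATE Each agent $v$ of group $m$ sets $\theta_v(0)=\theta$ and takes $T$ TD(0) steps with step-size $\alpha$.
\STATE The group averages $\theta_v(T)$ to get the new $\theta$, and $\frac1T\sum_{t<T}\theta_v(t)$ to get $\hat\theta_m$.
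\ENDFOR
\STATE Return $\hat\theta=\frac1M\sum_m\hat\theta_m$.
\end{algorithmic}
\end{algorithm}

In our main method, an agent processes its data in $\ell$ \emph{blocks} of $H=\lfloor T/(\ell+1)\rfloor$ tuples, where $1\le\ell\le T-1$. A block has two parameters, $\eps\ge0$ and $\lambda>0$. We set
\[
\rho=\frac4{\sqrt{1-\gamma}},\qquad \kappa=\frac1{\rho\sqrt\lambda},\qquad \eta=\kappa\lambda=\frac{\sqrt\lambda}{\rho},\qquad q=\kappa(1+\lambda+i\rho),
\]
where $i^2=-1$. The iterate is a pair $X=(x,z)\in\mathbb R^K\times\mathbb C^K$, that is, three real vectors. We convert between parameters and iterates by
\[
\Init(\theta)=\big((1-\eta)\theta,\ (1-q)\theta\big),\qquad y(X)=-\sqrt\lambda\,\im z .
\]
A block uses fresh tuples $\xi_0,\dots,\xi_{H-1}$ to map $X$ to $X^+=(x^+,z^+)$. Put $y=y(X)$, $d=y+(\re z-x)/\kappa$ and $u_0=0$, and compute
\begin{align}
u_{t+1}&=u_t+\tfrac16\big[g(y;\xi_t)-\eps y+(S(\xi_t)+\eps I)(d-u_t)\big],\qquad u=\frac1{2H}\sum_{t=1}^Hu_t,\label{eq:inner}\\
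w&=(1+\lambda)x-\lambda\re z+\kappa u,\qquad x^+=\frac{1-\eta}{1+\eta}(2w-x),\qquad z^+=\frac{1-q}{1+q}(2w-z).\label{eq:outer}
\end{align}

\begin{algorithm}[ht]
\caption{Reflected TD with $M$ rounds}\label{alg:main}
\begin{algorithmic}[1]
\STATE Each agent of group 1 initializes its iterate according to the schedule.
\FOR{$m=1$ to $M$}
\STATE Each agent of group $m$ runs blocks $(m-1)\ell+1,\dots,m\ell$ of the schedule on its own tuples, starting from $\bar X_{m-1}$ if $m>1$.
\STATE The group averages the resulting iterates to get $\bar X_m$.
\ENDFOR
\STATE Return $\hat\theta=y(\bar X_M)$.
\end{algorithmic}
\end{algorithm}

\noindent{\bf Schedule A (does not use $\omega$):} The blocks are divided into consecutive epochs $j=0,1,\dots$. Epoch $j$ has $k_j=2^j\lceil48\rho\rceil$ blocks, with parameters $\eps_j=4^{-j}/H$ and $\lambda_j=4^{-j}/72$. Just before the first block of an epoch $j\ge1$, the iterate is \emph{restarted}: it is replaced by $\Init(y(X))$, where $y$ uses the old parameters and $\Init$ the new ones. An agent of group 1 first takes $H$ TD(0) steps from the origin with step-size $1/6$, and starts from $\Init(\frac1H\sum_{t<H}\theta(t))$.

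\smallskip
\noindent{\bf Schedule B (uses $\omega$):} Every block has $\eps=0$ and $\lambda=(1-\gamma)\omega H/72$. The initial iterate is $0$.

\smallskip
The inner loop \eqref{eq:inner} estimates a preconditioned TD direction. In expectation, the outer step \eqref{eq:outer} is a reflection followed by damping, and it contracts at a rate of order $\sqrt{\lambda}/\rho$. Since blocks are affine, the expected iterate does not depend on when averaging occurs. Running $\ell$ blocks without averaging inflates the variance by at most $C^\ell$, which a large group can absorb when $\ell$ is logarithmic in its size.

\smallskip
\noindent{\bf Message complexity:} An agent spends $O(K)$ operations per tuple, uses $O(K)$ working memory, and sends at most $3K$ numbers. In the last round only $y$ is needed. For $M=1$, the communication is thus a single average of $K$-dimensional vectors.

\section{Convergence Analyses of Our Methods}

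Proofs are in the supplementary information.

\subsection{Upper Bounds}

Define
\[
Q=\min\Big\{N,\ \frac{R}{(1-\gamma)\sigma}\sqrt{\frac NT}\Big\},
\]
with $Q=N$ if $\sigma=0$. This is the largest useful speedup of the term $R^2/((1-\gamma)T)$, because
\[
\frac{R^2}{(1-\gamma)TQ}=\max\Big\{\frac{R^2}{(1-\gamma)NT},\ \frac{R\sigma}{\sqrt{NT}}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:mc}--\ref{ass:features} and \eqref{eq:class} hold, and let $T\ge2$ and $1\le M\le N$.

(a) One of Algorithms \ref{alg:plain} and \ref{alg:main}, selected and tuned using only $N,T,M,\gamma$ and $\sigma/R$, takes at most $M$ rounds and satisfies
\[
E\big[F(\hat\theta-\theta^*)\big]\le C\left[\frac{R\sigma}{\sqrt{NT}}+\frac{R^2}{T\big(M+(1-\gamma)M^2\min\{T,\log(1+Q/M^2)\}\big)}\right].
\]
In particular, if $M\ge\sqrt N$, the error is at most $C\big[R\sigma/\sqrt{NT}+R^2/((1-\gamma)NT)\big]$.

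(b) Let $\Gamma=2^{23}$. Suppose that $n\ge\Gamma^\ell M$ and $(1-\gamma)\omega T\le\ell\le T-1$, and put $\psi=(1-\gamma)M\sqrt{\ell\omega T}$. Then Algorithm \ref{alg:main} with Schedule B satisfies
\[
E\big[F(\hat\theta-\theta^*)\big]\le C\left[e^{-c\psi}F(\theta^*)+\frac{\Gamma^\ell\,\psi\,\sigma^2}{(1-\gamma)\omega NT}\right].
\]
\end{theorem}

Here $T$ counts tuples per agent, and the groups compute one after another. The next statement covers the case in which $T$ must also be the elapsed time.

\begin{corollary}\label{cor:stream}
Let Assumptions \ref{ass:mc}--\ref{ass:features} and \eqref{eq:class} hold, and let $1\le M\le T/2$. There is a method in which all agents process their tuples simultaneously as they arrive, with at most $M$ rounds, such that
\[
E\big[F(\hat\theta-\theta^*)\big]\le C\left[\frac{R\sigma}{\sqrt{NT}}+\frac{R^2}{T\big(1+(1-\gamma)\min\{T,M\log(1+Q/M)\}\big)}\right].
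\]
\end{corollary}

\noindent{\bf Comparison to earlier work:} For a common starting point and $\alpha\le(1-\gamma)/8$, Theorem 2(a) of \citet{lo} bounds the same error by
\[
\frac{R^2}{2\alpha T}+\frac{\alpha\sigma^2}N+\frac{4R^2}{(1-\gamma)T}+\frac{8\alpha^2\sigma^2}{1-\gamma},
\]
and their part (b) is the case $\alpha=1/\sqrt T$. For every $\alpha$, this is at least $R\sigma/\sqrt{NT}+4R^2/((1-\gamma)T)$. Up to an absolute constant, Theorem \ref{thm:upper}(a) is never worse, and it divides the second of these terms by at least $M^2\min\{T,\log(1+Q/M^2)\}$.

The bounds of \citet{kb} on $(1-\gamma)\|\cdot\|_D^2$ have an initial-condition term of order at least $R^2/T$ for every batch size, that is, even if the agents average after each step. For $N\le T/2$, Corollary \ref{cor:stream} replaces it by $R^2/((1-\gamma)NT)$, in the same elapsed time and with $N$ rounds. Their variance term depends on $K$, and neither it nor ours dominates the other.

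The bound in Theorem 2(c) of \citet{lo} stays at the order of the initial error until $T$ is of order $1/((1-\gamma)^2\omega)$. The same time scale governs the TD results of \citet{scafflsa}. In Theorem \ref{thm:upper}(b), the decay begins when $T$ is of order $1/((1-\gamma)^2\omega M^2\ell)$. The price is the factor $\Gamma^\ell\psi$ in the variance term. For $\ell=1$, this factor need only be logarithmic in the desired reduction of the initial error.

\subsection{Lower Bounds}

We say that an estimator has \emph{order $M$} if it is a sum of functions, each of which depends on the data of at most $M$ agents. The estimators of order one are exactly the averages of arbitrary local estimators.

More generally, consider an $M$-round method in which every message is an affine function of the earlier averages, with coefficients that are arbitrary functions of the sender's data. By induction, the $m$-th average has order $m$. Any fixed affine function of the $M$ averages therefore has order $M$. This covers Algorithms \ref{alg:plain} and \ref{alg:main}. It also covers unprojected federated TD with any step-sizes, momentum, control variates or local matrix preconditioners.

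Let $\mathcal R_M$ be the infimum, over estimators of order $M$, of the supremum of $E[F(\hat\theta-\theta^*)]$ over all instances with discount factor $\gamma$ that satisfy Assumptions \ref{ass:mc}--\ref{ass:features} and \eqref{eq:class}. The estimator may use the features and all parameters named in the theorem.

\begin{theorem}\label{thm:lower}
Let $\gamma\in(0,1)$, $\sigma\le R\sqrt{NT}$ and $\ell_*=\min\{T,\log(1+N)\}$.

(a) For $1\le M\le N$,
\[
\mathcal R_M\ge c\left[\frac{R\sigma}{\sqrt{NT}}+\frac{R^2}{T\min\{N,M^2\ell_*\}}\right].
\]

(b) For one-shot averaging,
\[
\mathcal R_1\ge c\left[\frac{R\sigma}{\sqrt{NT}}+\frac{R^2}{T\big(1+\min\{T,\log(1+Q)\}\big)}\right].
\]

(c) Let $0<\omega\le\ell_*/(16T)$. For every estimator of order $M$, there is an instance with $\sigma=0$ and $\|\theta^*\|=R$ that satisfies Assumptions \ref{ass:mc}--\ref{ass:features} with this $\omega$, and on which
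\[
E\big[F(\hat\theta-\theta^*)\big]\ge\tfrac14\exp\big(-144M\sqrt{\ell_*\omega T}\big)F(\theta^*).
\]
\end{theorem}

Theorem \ref{thm:upper}(a) is thus optimal up to a factor $C/(1-\gamma)$ when $M=1$ and when $M^2\ge Q$. The same holds when $M^2\le Q/N^a$ for a fixed $a>0$, with $C$ depending on $a$. For $\sigma=0$, this last range includes all $M\le N^{0.49}$. In the remaining cases, the gap is at most a further factor of $\log(1+N)$. Part (c) shows that, for fixed $\gamma$, $\sigma=0$ and $M\le N^{0.49}$, the exponent in Theorem \ref{thm:upper}(b) has the best possible order when $\ell$ is as large as allowed.

A restriction on the estimator is necessary in Theorem \ref{thm:lower}. If messages of $K^2$ numbers and a nonlinear final step are permitted, one round suffices to form and solve the pooled least-squares TD equations.

\section{Conclusion}

Parallelism can speed up the initial-condition term of TD learning as well as the variance term. For a fixed discount factor and small noise, $M$ averages gain a factor of about $M^2\log N$, until the full factor of $N$ is reached, and averaging methods cannot do better.

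We have not closed the factor $1/(1-\gamma)$ between the bounds or the logarithmic gap in the transition range, and we have treated only i.i.d.\ sampling. Our constants are large and we report no experiments, so the logarithmic gain in particular should be read as a statement about rates.

\clearpage
\appendix
\section*{Supplementary Information}

\section{Notations and Preliminary Results}

\subsection{The Mean TD Direction}

Let $A=E[\phi(\phi-\gamma\phi')^\top]$, so that $E[g(\theta;\xi)]=-A(\theta-\theta^*)$. Since $s$ and $s'$ have the same law, the matrix $S=E[S(\xi)]$ is the symmetric part of $A$. Hence $F(x)=x^\top Sx=x^\top Ax$, an identity due to \citet{split}. We have $0\preceq S(\xi)\preceq2I$ and $S\succeq(1-\gamma)\omega I$.

Let $J=A-S$, which is skew-symmetric. For $\eps\ge0$, put
\[
S_\eps=S+\eps I,\qquad \|z\|_\eps^2=z^{\mathsf H}S_\eps z,\qquad \theta_\eps=(A+\eps I)^{-1}A\theta^*,
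\]
where $z^{\mathsf H}$ is the conjugate transpose. Then $E[g(y;\xi)]-\eps y=-(S_\eps+J)(y-\theta_\eps)$.

\begin{lemma}\label{lem:basic}
(a) $\|Ax\|^2\le2F(x)$ and $E\|g(\theta;\xi)\|^2\le2\sigma^2+4F(\theta-\theta^*)$.

(b) The operator norm of $S_\eps^{-1/2}JS_\eps^{-1/2}$ is at most $\rho/4$.

(c) $\|\theta_\eps-\theta^*\|_\eps^2\le\eps R^2$.
\end{lemma}

\begin{proof}
Write $a=\phi^\top x$ and $a'=\phi'^\top x$, and define $b,b'$ in the same way from a vector $y$.

(a) We have $E(a-\gamma a')^2=(1+\gamma^2)Ea^2-2\gamma E[aa']\le2x^\top Ax$. Both claims follow from this, $\|\phi\|\le1$ and \eqref{eq:class}.

(b) We have $x^\top Jy=\frac\gamma2E[a(b-b')-b(a-a')]$. Applying Cauchy--Schwarz twice,
\[
|x^\top Jy|\le\frac\gamma{\sqrt2}\big(\|V_x\|_D\|V_y\|_{\rm Dir}+\|V_y\|_D\|V_x\|_{\rm Dir}\big)\le\sqrt{\frac{F(x)F(y)}{1-\gamma}}\le\frac\rho4\|x\|_\eps\|y\|_\eps .
\]

(c) The vector $x=\theta_\eps-\theta^*$ solves $(A+\eps I)x=-\eps\theta^*$. Therefore $\|x\|_\eps^2\le\eps R\|x\|\le\sqrt\eps R\|x\|_\eps$.
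\end{proof}

\subsection{Averages of Independent Runs}

Let $\mathcal Q$ be a positive semidefinite quadratic form centered at some point, and let $\bar Y$ be the average of $n$ independent copies of a random vector $Y$. Expanding the square gives
\begin{equation}\label{eq:avg}
E[\mathcal Q(\bar Y)]=\Big(1-\frac1n\Big)\mathcal Q(EY)+\frac1nE[\mathcal Q(Y)].
\end{equation}
The next proposition uses this identity in the way that is standard for local SGD on quadratics \citep{local} and that \citet{tpo} used for TD.

\begin{proposition}\label{prop:plain}
For $0<\alpha\le1/4$, Algorithm \ref{alg:plain} satisfies
\[
E[F(\hat\theta-\theta^*)]\le\frac{R^2}{\alpha MT}+\frac{2\alpha\sigma^2}n .
\]
\end{proposition}

\begin{proof}
Let $\tilde\theta(t)=\theta(t)-\theta^*$ be the error of one agent started from a fixed point. By Lemma \ref{lem:basic}(a) and $2\alpha-4\alpha^2\ge\alpha$, we have $E\|\tilde\theta(t+1)\|^2\le E\|\tilde\theta(t)\|^2-\alpha E[F(\tilde\theta(t))]+2\alpha^2\sigma^2$. Summing,
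\begin{equation}\label{eq:td}
E\Big[\|\tilde\theta(t)\|^2+\alpha\sum_{j<t}F(\tilde\theta(j))\Big]\le\|\tilde\theta(0)\|^2+2\alpha^2t\sigma^2 .
\end{equation}
The mean trajectory is $(I-\alpha A)^t\tilde\theta(0)$. By Lemma \ref{lem:basic}(a), it satisfies \eqref{eq:td} with $\sigma=0$.

The bracket in \eqref{eq:td} is a quadratic form in the trajectory. By \eqref{eq:avg}, the average trajectory of a group therefore satisfies \eqref{eq:td} with $\sigma^2/n$ in place of $\sigma^2$. Take $t=T$ and sum over the groups, so that the Euclidean terms telescope. Dividing by $\alpha MT$ and using the convexity of $F$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Call $(\eps,\lambda)$ \emph{admissible} if $0\le\eps\le1$, $0<\lambda\le1/12$ and $S_\eps\succeq(72\lambda/H)I$. All parameters in Schedule A are admissible. Those in Schedule B are admissible when $(1-\gamma)\omega T\le\ell$. We will also use $\rho\ge4$ and $T/(4\ell)\le H\le T/\ell$.

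We first study the inner loop. A tilde denotes an error, so that $\tilde y=y-\theta_\eps$.

\begin{lemma}\label{lem:inner}
Let $(\eps,\lambda)$ be admissible. There is a symmetric matrix $W$ with $2S_\eps\preceq W\preceq S_\eps/(2\lambda)$ such that, for all fixed $y$ and $d$, the output of \eqref{eq:inner} satisfies
\[
W\,Eu=S_\eps d-(S_\eps+J)\tilde y,\qquad E\big[(u-Eu)^\top W(u-Eu)\big]\le\varsigma^2/2,
\]
where $\varsigma^2=4\sigma^2+16\eps R^2+16\|\tilde y\|_\eps^2+4\big(\|d\|_\eps+\frac\rho2\|\tilde y\|_\eps\big)^2$.
\end{lemma}

\begin{proof}
Let $G_t=(I-S_\eps/6)^t$ and $f=S_\eps d-(S_\eps+J)\tilde y$. Taking expectations in \eqref{eq:inner} gives $Eu_t=(I-G_t)S_\eps^{-1}f$. The first claim thus holds with
\[
W=2S_\eps\Big(I-\frac1H\sum_{t=1}^HG_t\Big)^{-1}.
\]
For an eigenvalue $\nu\in(0,3]$ of $S_\eps$ and $a=H\nu/6$,
\[
0\le\frac1H\sum_{t=1}^H(1-\nu/6)^t\le\frac{1-e^{-a}}a\le\frac1{1+a/2},
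\]
where the last inequality is equivalent to $\tanh(a/2)\le a/2$. Hence $2S_\eps\preceq W\preceq2S_\eps+(24/H)I$. By admissibility, $\lambda W\preceq(2\lambda+\frac13)S_\eps\preceq S_\eps/2$.

Next, the fluctuation $e_t=u_t-Eu_t$ obeys
\[
e_{t+1}=e_t-\tfrac16(S(\xi_t)+\eps I)e_t+\tfrac16\zeta_t,\qquad \zeta_t=g(y;\xi_t)-E[g(y;\xi)]+(S(\xi_t)-S)(d-Eu_t).
\]
The vector $\zeta_t$ has mean zero and is independent of $e_t$. Since $d-Eu_t=G_td+(I-G_t)(\tilde y+S_\eps^{-1}J\tilde y)$, Lemma \ref{lem:basic}(b) gives $\|d-Eu_t\|_\eps\le\|d\|_\eps+\frac\rho2\|\tilde y\|_\eps$. By Lemma \ref{lem:basic}(a) and (c), $E\|g(y;\xi)\|^2\le2\sigma^2+8\eps R^2+8\|\tilde y\|_\eps^2$. Together with $S(\xi)^2\preceq2S(\xi)$, these bounds give $E\|\zeta_t\|^2\le\varsigma^2$.

Using $(S(\xi)+\eps I)^2\preceq3(S(\xi)+\eps I)$, we obtain
\[
E\|e_{t+1}\|^2\le E\|e_t\|^2-\tfrac13E\|e_t\|_\eps^2+\tfrac1{18}\big(3E\|e_t\|_\eps^2+\varsigma^2\big)=E\|e_t\|^2-\tfrac16E\|e_t\|_\eps^2+\tfrac1{18}\varsigma^2 .
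\]
Sum over $t$, and note that $e_0=0$ and $\frac16\|e_H\|_\eps^2\le\|e_H\|^2$. This yields $E\|e_t\|^2\le H\varsigma^2/18$ for $t\le H$, and $\frac1H\sum_{t=1}^HE\|e_t\|_\eps^2\le\varsigma^2/3$. By convexity and $W\preceq2S_\eps+(24/H)I$, the variance in the statement is at most $\frac14\big(\frac23+\frac{24}{18}\big)\varsigma^2=\varsigma^2/2$.
\end{proof}

We now build an energy for the outer step. Define the Hermitian matrices
\[
W_0=(1+\lambda)W-S_\eps,\qquad W_1=S_\eps-\lambda W-\frac i\rho J .
\]
By Lemmas \ref{lem:basic}(b) and \ref{lem:inner},
\begin{equation}\label{eq:W}
W_0\succeq S_\eps,\qquad \tfrac14S_\eps\preceq W_1\preceq\tfrac54S_\eps,\qquad W_0+\re W_1=W,
\end{equation}
where the real part is taken entrywise. With $(\tilde x,\tilde z)=X-\Init(\theta_\eps)$, let
\[
\cE(X)=\lambda\big(\tilde x^\top W_0\tilde x+\tilde z^{\mathsf H}W_1\tilde z\big),\qquad U(X)=\cE(X)+\eps R^2+\sigma^2/\rho^2 .
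\]

\begin{lemma}\label{lem:block}
Let $(\eps,\lambda)$ be admissible, and let $X^+$ be the result of one block applied to a fixed $X$.

(a) $\|y(X)-\theta_\eps\|_\eps^2\le4\cE(X)$, and $\cE(\Init(\theta))\le4\|\theta-\theta_\eps\|_\eps^2$ for every $\theta$.

(b) $\cE(EX^+)\le(1-\eta)\cE(X)$.

(c) $E[U(X^+)]\le2^8\,U(X)$.
\end{lemma}

\begin{proof}
We have $\im q=\kappa\rho=1/\sqrt\lambda$. Also $\sqrt\lambda(1+\re q)=\sqrt\lambda+(1+\lambda)/\rho\le1$. Therefore
\begin{equation}\label{eq:q}
|1-q|^2\le|1+q|^2\le2/\lambda .
\end{equation}
Put $\tilde w=w-\theta_\eps$. The identities $\re q-\eta=\kappa$ and $(1+\lambda)(1-\eta)-\lambda(1-\re q)=1$ give
\begin{equation}\label{eq:err}
\tilde y=-\sqrt\lambda\im\tilde z,\qquad d=\tilde y+\frac{\re\tilde z-\tilde x}\kappa,\qquad \tilde w=(1+\lambda)\tilde x-\lambda\re\tilde z+\kappa u .
\end{equation}
Moreover, the updates of $x$ and $z$ in \eqref{eq:outer} remain valid with a tilde on every vector.

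(a) By \eqref{eq:W},
\begin{equation}\label{eq:coer}
\sqrt\lambda\,\|\tilde x\|_\eps\le\sqrt{\cE(X)},\qquad \|\tilde y\|_\eps\le\sqrt\lambda\,\|\tilde z\|_\eps\le2\sqrt{\cE(X)},
\end{equation}
which proves the first claim. For the second, note that $\lambda(1-\eta)^2W_0\preceq(1+\lambda)\lambda W\preceq S_\eps$, and that $\lambda|1-q|^2W_1\preceq\frac52S_\eps$ by \eqref{eq:q}.

(b) Lemma \ref{lem:inner} and \eqref{eq:err} give $\kappa W\,Eu=S_\eps(\re\tilde z-\tilde x)+J\im\tilde z/\rho$. The real vector $\bar w=E\tilde w$ therefore satisfies
\[
W\bar w=W_0\tilde x+\re(W_1\tilde z).
\]
It follows that the reflection through $\bar w$ preserves the energy:
\begin{align*}
&(2\bar w-\tilde x)^\top W_0(2\bar w-\tilde x)+(2\bar w-\tilde z)^{\mathsf H}W_1(2\bar w-\tilde z)\\
&\qquad=4\bar w^\top W\bar w-4\bar w^\top\big(W_0\tilde x+\re(W_1\tilde z)\big)+\cE(X)/\lambda=\cE(X)/\lambda .
\end{align*}
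In $\cE(EX^+)/\lambda$, the two nonnegative terms on the left are multiplied, respectively, by
\[
\Big(\frac{1-\eta}{1+\eta}\Big)^2=1-\frac{4\eta}{(1+\eta)^2}\le1-\eta,\qquad
\Big|\frac{1-q}{1+q}\Big|^2=1-\frac{4\re q}{|1+q|^2}\le1-2\kappa\lambda\le1-\eta .
\]

(c) Each component of $X^+-EX^+$ is $2\kappa(u-Eu)$ times a scalar of modulus at most one. By \eqref{eq:W} and Lemma \ref{lem:inner},
\[
E[\cE(X^+)]\le\cE(EX^+)+4\lambda\kappa^2\cdot\varsigma^2/2\le\cE(X)+2\varsigma^2/\rho^2 .
\]
Since $1/\kappa=\rho\sqrt\lambda$, equations \eqref{eq:err} and \eqref{eq:coer} give $\|d\|_\eps\le(2+3\rho)\sqrt{\cE(X)}\le\frac72\rho\sqrt{\cE(X)}$. Hence $\varsigma^2\le4\sigma^2+16\eps R^2+85\rho^2\cE(X)$. We conclude that $E[\cE(X^+)]\le171\cE(X)+2\eps R^2+8\sigma^2/\rho^2$, which implies (c).
\end{proof}

Every block and every restart is a real-affine map whose coefficients are independent of its input. The mean of an agent's final iterate is therefore obtained by applying the \emph{mean maps} (the maps $X\mapsto EX^+$ and the restarts) to the mean of its starting iterate. We combine this observation with \eqref{eq:avg}.

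\begin{proposition}\label{prop:A}
If $n\ge\Gamma^\ell M$, then Algorithm \ref{alg:main} with Schedule A satisfies
\[
E[F(\hat\theta-\theta^*)]\le C\left[\frac{R^2}{(1-\gamma)M^2\ell T}+\frac{\Gamma^\ell\big(M+(1-\gamma)M^2\big)\sigma^2}N\right].
\]
\end{proposition}

\begin{proof}
The functions $\cE$ and $U$ always refer to the current epoch. After $k$ blocks of epoch $j$, define
\[
\Psi=256^{k/k_j}\cE,\qquad\text{so that}\qquad\cE\le\Psi\le2^8\cE .
\]

\emph{The mean maps.} We have $\eta k_j\ge48/\sqrt{72}>\log256$ in epoch $j$. By Lemma \ref{lem:block}(b), the mean map of a block does not increase $\Psi$. Now consider a restart from $\eps$ to $\eps'=\eps/4$, and mark the new values by primes. Lemmas \ref{lem:block}(a) and \ref{lem:basic}(c) give
\[
\cE'\le8\|y-\theta_\eps\|_\eps^2+8\|\theta_\eps-\theta_{\eps'}\|_{\eps'}^2\le32\cE+72\eps'R^2 .
\]
Thus $\Psi'\le\Psi/8+72\eps'R^2$ and $U'\le2^5U$. It follows that, for $B\ge144$ and $\nu\ge0$, all mean maps preserve the inequality
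\begin{equation}\label{eq:inv}
E\Psi\le B\eps R^2+\nu,
\end{equation}
in which $\eps$ is the current parameter.

\emph{One group.} Put $b=\sigma^2/\rho^2$ and $\tau=\Gamma^\ell/n\le1/M$. Suppose that $\bar X_m$ satisfies \eqref{eq:inv} with constants $B_m\ge144$ and $\nu_m\ge0$. An agent of the next group performs $\ell$ blocks and at most $\ell$ restarts, so its parameter $\eps$ falls by a factor of at most $4^\ell$. By Lemma \ref{lem:block}(c), its final iterate satisfies
\begin{equation}\label{eq:single}
E\Psi\le2^8\,2^{13\ell}\big[(B_m+1)4^\ell\eps R^2+\nu_m+b\big]\le\Gamma^\ell\big[(B_m+1)\eps R^2+\nu_m+b\big],
\end{equation}
where $\eps$ is the final parameter. Apply \eqref{eq:avg} conditionally on $\bar X_m$. Then $\bar X_{m+1}$ satisfies \eqref{eq:inv} with
\[
B_{m+1}+1=(1+\tau)(B_m+1),\qquad \nu_{m+1}+b=(1+\tau)(\nu_m+b).
\]

\emph{The first group.} Let $\theta^{\rm w}=\frac1H\sum_{t<H}\theta(t)$ be an agent's starting parameter. From \eqref{eq:td} with $\alpha=1/6$, and from $\eps_0=1/H$, we get
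\[
E\|\theta^{\rm w}-\theta^*\|_{\eps_0}^2\le7\eps_0R^2+\sigma^2/2,\qquad \|E\theta^{\rm w}-\theta^*\|_{\eps_0}^2\le7\eps_0R^2 .
\]
By Lemmas \ref{lem:basic}(c) and \ref{lem:block}(a), the starting iterate has expected energy at most $64\eps_0R^2+4\sigma^2$, and its mean has energy at most $64\eps_0R^2$. The mean of the final iterate therefore satisfies \eqref{eq:inv} with $B=144$ and $\nu=0$. As in \eqref{eq:single}, the final iterate itself satisfies $E\Psi\le\Gamma^\ell(65\eps R^2+5\sigma^2)$. By \eqref{eq:avg}, we may take $B_1+1=145(1+\tau)$ and $\nu_1=5\tau\sigma^2$.

\emph{The final error.} Since $M\tau\le1$, we have $(1+\tau)^M\le1+2M\tau\le3$. Hence $B_M\le435$ and
\[
\nu_M\le15\tau\sigma^2+2M\tau b\le C\,\Gamma^\ell\big(M+(1-\gamma)M^2\big)\sigma^2/N .
\]
If the last block lies in epoch $j$, then $M\ell\le2^{j+1}k_0$. Consequently,
\[
\eps_j\le\frac{4k_0^2}{HM^2\ell^2}\le\frac C{(1-\gamma)M^2\ell T}.
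\]
Finally, $F(\hat\theta-\theta^*)\le8\cE(\bar X_M)+2\eps_jR^2$ by Lemmas \ref{lem:block}(a) and \ref{lem:basic}(c). Taking expectations proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Proof of part (a):} Let $G=M^2\min\{T,\log(1+Q/M^2)\}$, and note that $G\le Q$. Proposition \ref{prop:plain} with $\alpha=\min\{1/4,(R/\sigma)\sqrt{n/(MT)}\}$ gives the bound
\[
C\big[R\sigma/\sqrt{NT}+R^2/(MT)\big].
\]
This proves the claim if $(1-\gamma)G\le8\Gamma M$. Assume the opposite, so that in particular $Q>8\Gamma$. We run Algorithm \ref{alg:main} with Schedule A and $M'\le M$ rounds, where
\[
(M',\ell)=\begin{cases}\big(M,\ \min\{T-1,\lfloor\log_{2\Gamma}(Q/M^2)\rfloor\}\big)&\text{if }Q\ge2\Gamma M^2,\\[2pt] \big(\lfloor\sqrt{Q/(2\Gamma)}\rfloor,\ 1\big)&\text{otherwise.}\end{cases}
\]
In both cases $M',\ell\ge1$, and
\[
2\ell\,\Gamma^\ell M'^2\le(2\Gamma)^\ell M'^2\le Q,\qquad M'^2\ell\ge G/(8\Gamma).
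\]
The first inequality gives $n\ge N/(2M')\ge\Gamma^\ell M'$, so Proposition \ref{prop:A} applies. By the second, $\Lambda=(1-\gamma)M'^2\ell$ satisfies $\Lambda\ge(1-\gamma)G/(8\Gamma)\ge M$. The error is therefore at most $C[R^2/(\Lambda T)+\Gamma^\ell\Lambda\sigma^2/N]$.

By the definition of $Q$, the ratio of the second term to the first is at most $\Gamma^\ell\ell^2M'^4/Q^2\le1$. The error is thus at most $CR^2/(\Lambda T)$, and $\Lambda\ge c(M+(1-\gamma)G)$. This proves the bound. If $M\ge\sqrt N$, then $M^2\ge Q$ and $G\ge Q\log2$, which gives the last assertion.

\smallskip
\textbf{Proof of part (b):} Here $\eps=0$ and $\theta_\eps=\theta^*$. Let $a_m=E[\cE(\bar X_m)]$ with $\bar X_0=0$, so that $a_0\le4F(\theta^*)$. Lemma \ref{lem:block} and \eqref{eq:avg} give
\[
a_{m+1}\le(1-\eta)^\ell a_m+\frac{2^{8\ell}}n\Big(a_m+\frac{\sigma^2}{\rho^2}\Big)\le(1-\eta)^\ell\Big(1+\frac1M\Big)a_m+\frac{\Gamma^\ell\sigma^2}{n\rho^2},
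\]
where we used $\eta\le1/2$ and $n\ge\Gamma^\ell M$. Iterating,
\[
a_M\le3e^{-\eta M\ell}a_0+\frac{3\Gamma^\ell\sigma^2}{n\rho^2\eta}.
\]
Since $\eta=(1-\gamma)\sqrt{\omega H}/(4\sqrt{72})$, we have $\psi/68\le\eta M\ell\le\psi$. Since $\rho^2\eta^2=\lambda$ and $nM\ell H\ge NT/8$,
\[
\frac1{n\rho^2\eta}=\frac{72\,\eta M\ell}{(1-\gamma)\omega\,nM\ell H}\le\frac{C\psi}{(1-\gamma)\omega NT}.
\]
The claim follows from $E[F(\hat\theta-\theta^*)]\le4a_M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stream}]
Cut each agent's stream into $M$ segments of $T'=\lfloor T/M\rfloor\ge2$ tuples, and treat the segments as $N'=NM$ virtual agents. Then $T'\ge T/(2M)$, and the value of $Q$ for the virtual system is at least $MQ$. Theorem \ref{thm:upper}(a) now gives the stated bound.

If the selected method uses $M'$ rounds, choose the group size $n=N\lfloor M/M'\rfloor$, which lies in $[N'/(2M'),N'/M']$. Let each group consist of the next $\lfloor M/M'\rfloor$ segments of every agent. Every tuple can then be processed when it arrives.
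\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

It suffices to consider deterministic estimators, since averaging over a random seed preserves the order and does not increase the risk.

Fix $p_0\in(0,1/4]$, and let $B>0$ be given by $B^2=\max\{R^2,\sigma^2/(2p_0)\}$. For $0<p\le p_0$ and $|\theta|\le R$, consider an MDP with one action and states $0,+,-$. The features are $\phi(0)=0$ and $\phi(\pm)=1$, so $K=1$. The law $\nu_{p,\theta}$ of a tuple $(s,s',r)$ is
\[
\nu_{p,\theta}(0,0,0)=1-2p,\qquad \nu_{p,\theta}(0,\pm,\mp\gamma B)=\nu_{p,\theta}(\pm,0,\pm B)=\frac p2\Big(1\pm\frac\theta B\Big).
\]
If $B>R$, we use $\theta\in\{-R,0,R\}$. If $B=R$, we use only $\theta=\pm R$. In that case we delete the state that has probability zero and give the other nonzero state the same name in both instances.

The laws of $s$ and $s'$ agree, and the chain is irreducible and aperiodic. Direct calculation gives
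\[
E[\phi^2]=A=p,\qquad \theta^*=\theta,\qquad F(x)=px^2 .
\]
The TD error at $\theta^*$ has second moment $p(1+\gamma^2)(B^2-\theta^2)\le\sigma^2$. All of these instances therefore satisfy \eqref{eq:class}.

For a function $Z$ of the data, the expectation $E_{p,\theta}Z$ is a polynomial in $p$, so it is defined for complex $p$ as well. If $Z$ has order $M$, the degree is at most $MT$. The next lemma bounds this polynomial on a disc.

\begin{lemma}\label{lem:disc}
If $Z$ has order $M$ and $p\in\mathbb C$ satisfies $|p|\le p_0$, then
\[
|E_{p,\theta}Z|^2\le(1+N)^Me^{16MTp_0}\,E_{p_0,\theta}[Z^2].
\]
\end{lemma}

\begin{proof}
Write $E=E_{p_0,\theta}$. The ratio $l=\nu_{p,\theta}/\nu_{p_0,\theta}$ has mean one, and
\begin{equation}\label{eq:chi}
E|l|^2=1+|p-p_0|^2\Big(\frac2{p_0}+\frac4{1-2p_0}\Big)\le1+16p_0 .
\end{equation}
Let $L_v$ be the product of $l$ over the tuples of agent $v$. Then
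\[
E_{p,\theta}Z=E\Big[Z\prod_vL_v\Big]=\sum_{I\subseteq\{1,\dots,N\}}E\Big[Z\prod_{v\in I}(L_v-1)\Big].
\]
The variables $L_v-1$ are independent and centered. The terms with $|I|>M$ therefore vanish, and the remaining products are mutually orthogonal. There are at most $(1+N)^M$ of them, and each has second moment at most $e^{16MTp_0}$. Cauchy--Schwarz completes the proof.
\end{proof}

Fix an estimator $\hat\theta$ of order $M$ and a number $0<\omega\le p_0/4$. Let $\Delta^2$ be the maximum of $E_{p,\theta}[(\hat\theta-\theta)^2]/R^2$ over $p\in[\omega,p_0]$ and the values of $\theta$ in use. Define the polynomial
\[
h(p)=1-\frac{E_{p,R}\hat\theta-E_{p,-R}\hat\theta}{2R}=\frac{E_{p,-R}[\hat\theta+R]-E_{p,R}[\hat\theta-R]}{2R}.
\]
We have $h(0)=1$, because $\nu_{0,\theta}$ does not depend on $\theta$. Also, $|h|\le\Delta$ on $[\omega,p_0]$.

\begin{lemma}\label{lem:cheb}
Let $k\ge1$ be an integer. Suppose that $\deg h\le k$, or that $|h(p)-h_0|\le2^k\Delta$ for some constant $h_0$ and all complex $p$ with $|p|\le p_0$. Then
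\[
\Delta\ge\tfrac12\exp\big(-6k\sqrt{\omega/p_0}\big).
\]
If $\omega=p_0/(4k^2)$, it follows that some instance has $E[F(\hat\theta-\theta^*)]\ge cR^2p_0/k^2$.
\end{lemma}

\begin{proof}
Let $h_k$ be the truncation of $h$ at degree $k$. In the first case $h_k=h$. In the second, Cauchy's estimate bounds the coefficient of $p^j$ by $2^k\Delta p_0^{-j}$ for $j\ge1$, so $|h-h_k|\le\Delta$ on $[0,p_0/2]$. In both cases, $h_k(0)=1$ and $|h_k|\le2\Delta$ on $[\omega,p_0/2]$.

We use the extremal property of Chebyshev polynomials \citep{rivlin}: a real polynomial of degree at most $k$ that is bounded by one on $[a,b]$, where $0<a<b$, is bounded at zero by $((1+t)/(1-t))^k$ with $t=\sqrt{a/b}$. Here $t^2=2\omega/p_0\le1/2$, so
\[
\log\frac{1+t}{1-t}\le\frac{2t}{1-t^2}\le6\sqrt{\omega/p_0}.
\]
This proves the first claim. The second follows because $F(x)\ge\omega x^2$ when $p\ge\omega$.
\end{proof}

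\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Proof of part (a):} Take $p_0=\ell_*/(4T)$. If $\ell_*=T$, the hypothesis of Lemma \ref{lem:cheb} holds with $k=MT$. Otherwise, Lemma \ref{lem:disc} applied to $\hat\theta\mp R$ gives
\[
|h(p)|\le\Delta(1+N)^{M/2}e^{8MTp_0}=\Delta e^{5M\ell_*/2}\qquad(|p|\le p_0),
\]
and the hypothesis holds with $k=\lceil5M\ell_*/(2\log2)\rceil$. Since $\ell_*\ge\log2$, we have $k\le6M\ell_*$ in both cases, whatever the value of $\omega$. Lemma \ref{lem:cheb} gives $\mathcal R_M\ge cR^2/(TM^2\ell_*)$.

The other terms come from a two-point argument that applies to every estimator. Take
\[
p=p_0=\frac18\max\Big\{\frac1{NT},\ \frac\sigma{R\sqrt{NT}}\Big\}\le\frac18,\qquad \beta=R/B .
\]
Then $p\beta^2=\min\{p,2p^2R^2/\sigma^2\}\le1/(8NT)$. The Hellinger affinity of $\nu_{p,R}$ and $\nu_{p,-R}$ is
\[
1-2p+2p\sqrt{1-\beta^2}\ge1-\frac1{4NT}.
\]
The laws $\mathbb P_\pm$ of the whole data set thus have affinity at least $3/4$. By Cauchy--Schwarz, $\sum\min\{\mathbb P_+,\mathbb P_-\}\ge\frac12(3/4)^2$. Since $(\hat\theta-R)^2+(\hat\theta+R)^2\ge2R^2$, one of the two instances has risk at least $\frac9{32}pR^2$. Combining the two lower bounds proves (a).

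\smallskip
\textbf{Proof of part (b):} The term $R\sigma/\sqrt{NT}$ is covered by (a). If $Q\ge N^{1/4}$, then $\log(1+Q)\ge\frac14\log(1+N)$, and (a) covers the other term as well. So assume $Q<N^{1/4}$. Then $\sigma>0$ and $Q_0=(R/\sigma)\sqrt{N/T}\le Q$. Put
\[
\ell_0=\min\{T,1+\log(1+Q_0)\},\qquad p_0=\ell_0/(4T).
\]
It suffices to verify the hypothesis of Lemma \ref{lem:cheb} with $k\le C\ell_0$. If $\ell_0=T$, the degree bound does this. We therefore assume $\ell_0=1+\log(1+Q_0)$.

Since $\ell_0\le2N^{1/4}$, we have $2p_0R^2/\sigma^2=\ell_0Q_0^2/(2N)<1$. Hence $B>R$, the instance $\theta=0$ is in use, and $\beta=R/B$ satisfies $\beta^2=\ell_0Q_0^2/(2N)$.

Write $E=E_{p_0,0}$. For complex $p$ with $|p|\le p_0$, let $l^\pm=\nu_{p,\pm R}/\nu_{p_0,0}$, and let $L_v^\pm$ be the products of these ratios over the tuples of agent $v$. Direct calculation gives
\[
E|l^\pm|^2=a+b,\qquad E\big[l^+\overline{l^-}\big]=a-b,
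\]
where $a\le1+16p_0$ is the quantity in \eqref{eq:chi}, and $b=2|p|^2\beta^2/p_0\le2p_0\beta^2\le a$. Therefore
\[
E|L_v^+-L_v^-|^2=2(a+b)^T-2(a-b)^T\le4Tb(a+b)^{T-1}\le2\ell_0\beta^2e^{9\ell_0/2}.
\]
The variables $L_v^+-L_v^-$ are independent and centered. Because $\hat\theta$ has order one,
\[
2R\,(1-h(p))=E\Big[\hat\theta\sum_v(L_v^+-L_v^-)\Big].
\]
By Cauchy--Schwarz and $E[\hat\theta^2]\le\Delta^2R^2$,
\[
|1-h(p)|^2\le\tfrac14\Delta^2\ell_0^2Q_0^2\,e^{9\ell_0/2}\le\Delta^2e^{9\ell_0}.
\]
The hypothesis of Lemma \ref{lem:cheb} thus holds with $h_0=1$ and $k=\lceil7\ell_0\rceil$. We obtain $\mathcal R_1\ge cR^2/(T\ell_0)$, which proves (b).

\smallskip
\textbf{Proof of part (c):} Take $\sigma=0$ and $p_0=\ell_*/(4T)$, so that $B=R$ and $\omega\le p_0/4$. As in part (a), Lemma \ref{lem:cheb} applies with $k\le6M\ell_*$. It gives $\Delta^2\ge\frac14\exp(-144M\sqrt{\ell_*\omega T})$. On the instance that attains $\Delta$, we have $E[\phi^2]=p\ge\omega$ and $E[F(\hat\theta-\theta^*)]=\Delta^2pR^2=\Delta^2F(\theta^*)$.
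\end{proof}

\end{document}
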